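\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,mathtools,bm,amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ke}{\kappa_{E}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\bts}{\bm{\theta}^{\star}}
\newcommand{\bth}{\widehat{\bm{\theta}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\conv}{\mathsf{conv}}
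\newcommand{\gridone}{\mathsf{Grid1D}}
\newcommand{\gridtwo}{\mathsf{Grid2D}}
\newcommand{\Tc}{T^{\mathsf{coarse}}}
\newcommand{\Tf}{T_{a}^{\mathsf{fine}}}
\newcommand{\Trep}{T_{a}^{\mathsf{repair}}}

\begin{document}
\title{Finding the Best Item from Local Comparisons:\\
Commute Time Is the Sample Complexity on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many adaptively chosen comparisons are needed to find an
$\eps$-best item in the Bradley-Terry-Luce model, when only neighbors in a
given graph $G$ can be compared. For every connected graph, with bounded score
gaps across edges and failure probability $\delta$, the answer is
$\Theta(\rho(G)\eps^{-2}\log(1/\delta))$. Here $2\rho(G)$ is the largest
commute time of a random walk on $G$, minimized over edge weights. The upper
and lower bounds match up to constants, with no logarithm of the number $n$ of
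items between them. This extends the guarantee of median elimination to all
graphs, although a losing item can no longer be discarded, since its neighbors
are compared through it. For one- and two-dimensional grids of radius $r$, we
find $\rho\asymp n(1+n/r^{2})$ and $\rho\asymp n(1+(\log n)/r^{2})$. On
two-dimensional grids of every radius, non-adaptive designs lose a factor of
$\log n$. The main tool is a divide-and-conquer step that halves the variance
of an arbitrary design while increasing the total cost of re-measuring its
pieces by only a constant factor.
\end{abstract}

\tableofcontents

\section{Introduction\label{sec:intro}}

We consider the selection of the best of $n\ge2$ items in the
Bradley-Terry-Luce (BTL) model \cite{BT52}. The items are the nodes of a known
connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Their unknown scores
$\bts\in\R^{n}$ satisfy
\begin{equation}
|\ts_{i}-\ts_{j}|\le\log\ke\quad\text{for all }(i,j)\in E,\label{eq:range}
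\end{equation}
where $\ke\ge3$ is known. Only the endpoints of an edge can be compared. Item
$i$ wins against $j$ with probability $\sigma(\ts_{i}-\ts_{j})$, independently
of the past, where $\sigma(x)=1/(1+e^{-x})$. An algorithm chooses edges one at
a time, in view of earlier outcomes, and eventually returns distinct items
$v_{1},\dots,v_{K}$. This list is \emph{$\eps$-correct} if
\[
\ts_{v_{\ell}}\ge\max_{i\notin\{v_{1},\dots,v_{\ell-1}\}}\ts_{i}-\eps,
\qquad1\le\ell\le K.
\]
Our main interest is in $K=1$, where the goal is to find an
\emph{$\eps$-best item}.

If all pairs can be compared, adaptivity lowers the cost of finding an
$\eps$-best item from order $n\eps^{-2}\log n$ to order $n\eps^{-2}$, because
losers can be dropped early. Chen \cite{Che23} studied graphs with
\emph{locality}, in which distant items can only be compared through the items
between them, and gave conditions under which this does not hurt the estimation
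of scores from a fixed design. For selection, locality creates a different
obstacle. An item that is out of the race still carries the information between
the remaining candidates, so dropping candidates need not make the problem
cheaper. We ask what adaptivity is worth in this situation. Our results cover
all graphs, with the grids of \cite{Che23} as the main examples.

\begin{defn}
The graph $\gridone(n,r,p)$ has node set $\{1,\dots,n\}$, and
$\gridtwo(n,r,p)$ has node set $\{1,\dots,\sqrt{n}\}^{2}$. In both, each pair
of nodes at $\ell_{1}$ distance at most $r$ is an edge with probability $p$,
independently, and there are no other edges. The radius $r$ is an integer
between $1$ and the side length.
\end{defn}

\subsection{Main contributions}

Let $\Omega_{i,j}(\bw)$ be the effective resistance between $i$ and $j$ when
the edges have conductances $\bw\in\R_{\ge0}^{E}$, and set
\begin{equation}
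\rho(G)\coloneqq\min\Big\{\sum_{e\in E}w_{e}:\ \Omega_{i,j}(\bw)\le1
\text{ for all }i,j\in V\Big\}.\label{eq:rho}
\end{equation}
The random walk with weights $\bw$ has commute times
$2\|\bw\|_{1}\Omega_{i,j}(\bw)$ \cite{CRR96}. Thus $2\rho(G)$ is the largest
commute time under the best weights. For $\ke\lesssim1$, we prove the
following.

\begin{enumerate}
\item On every connected graph, the minimax expected number of comparisons for
finding an $\eps$-best item with probability $1-\delta$ is
\[
\Theta\Big(\frac{\rho(G)}{\eps^{2}}\log\frac{1}{\delta}\Big).
\]
An $\eps$-correct list of length $K$ can be found with
$O(\rho(G)\eps^{-2}\log(K/\delta))$ comparisons; see Theorem~\ref{thm:main}.
In other words, a budget that makes each single score difference accurate is
enough to find the maximum, even when it is too small to make all of them
accurate at once.

\item For grids, down to logarithmic average degree,
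\[
\rho(G)\asymp
\begin{cases}
n\big(1+n/r^{2}\big) & \text{for }\gridone,\\
n\big(1+(\log n)/r^{2}\big) & \text{for }\gridtwo.
\end{cases}
\]
Hence the conditions $r\gtrsim\sqrt{n}$ and $r\gtrsim\sqrt{\log n}$ of
\cite{Che23} are necessary and sufficient for selection to be as cheap as on
the complete graph. On $\gridtwo$, every non-adaptive design needs
$\Omega(\rho(G)\eps^{-2}\log n)$ comparisons; see Corollary~\ref{cor:grids}
and Proposition~\ref{prop:passive}.
\end{enumerate}

\subsection{Related works}

The rate $n\eps^{-2}\log(1/\delta)$ is attained for independent arms by median
elimination \cite{EMM06}, and is optimal there \cite{MT04}. For comparisons
between arbitrary pairs, it is attained by knockout tournaments
\cite{FRPU94,FOPS17}; see \cite{RLS18,GR26} for top-$K$ selection. These
algorithms rely on direct access to the surviving candidates.

Effective resistance was introduced into BTL estimation by \cite{HOS19}.
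Entrywise guarantees for maximum likelihood on general graphs appear in
\cite{Che23}, and more recently in \cite{HLX26,YM26}. These guarantees hold
uniformly over items and therefore carry logarithmic factors in $n$. Edge
weights have been optimized for total resistance \cite{GBS08} and, in
tournament design, for the spectral gap \cite{OZ24}. Resistances are also used
for adaptive preference elicitation in \cite{CM26}.

The closest general results come from transductive linear bandits, with edges
as measurements and items as answers. The elimination method of \cite{FJJR19},
which has a logistic version in \cite{JJMN21}, takes a union bound over
answers. Its worst-case cost at resolution $\eps$ translates to
$\rho(G)\eps^{-2}\log(n/\delta)$. In \cite{KJKJ20}, the term $\rho(G)\log n$ is
replaced by an optimized squared Gaussian width. For a graph, this quantity is
the optimized \emph{cover} time up to constants \cite{DLP12}. Both approaches
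give order $n\log^{2}n$ on the planar lattice, where we obtain the optimal
order $n\log n$. Maiti, Xu and Jamieson \cite{MXJ26} showed that the Gaussian
width determines the non-adaptive complexity of linear bandits, and asked for
which arm sets adaptivity helps. They also showed that on the Euclidean ball in
$\R^{d}$, adaptive algorithms need about $d^{2}$ samples, although the analogue
of $\rho$ is of order $d$. So our theorem does not extend to general linear
measurements. To our knowledge, no characterization up to constants was known
for general graphs, or for the planar lattice.

\subsection{Notation}

We write $\be_{i}$ for the $i$-th standard basis vector. Each edge $e=(i,j)$ has
a fixed orientation, and $\bb_{e}\coloneqq\be_{i}-\be_{j}$. The convex hull of
$S$ is $\conv(S)$, and $\bm{M}^{\dagger}$ is the pseudo-inverse of $\bm{M}$.
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and
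$C,C_{0},C_{1},\dots$ are universal constants.

\section{Preliminaries}

\subsection{Allocations and effective resistances}

An \emph{allocation} is a vector $\bw\in\R_{\ge0}^{E}$. Its Laplacian is
$\bL_{\bw}\coloneqq\sum_{e}w_{e}\bb_{e}\bb_{e}^{\top}$. On the range of
$\bL_{\bw}$, define the Euclidean norm
$|\bb|_{\bw}\coloneqq(\bb^{\top}\bL_{\bw}^{\dagger}\bb)^{1/2}$, and let
$|\bb|_{\bw}\coloneqq\infty$ outside this range. Then
\begin{equation}
|\bb|_{\bw}\le\tau\quad\Longleftrightarrow\quad
\langle\bphi,\bb\rangle^{2}\le\tau^{2}\,\bphi^{\top}\bL_{\bw}\bphi
\ \text{ for all }\bphi\in\R^{n},\label{eq:dirichlet}
\end{equation}
and $\Omega_{i,j}(\bw)=|\be_{i}-\be_{j}|_{\bw}^{2}$. Recall that effective
resistances obey the triangle inequality and do not increase when wires are
added.

\begin{fact}\label{fact:sparse}
We have $\rho(G)\ge n/2$. Moreover, $G$ has a connected spanning subgraph $H$
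with at most $4n$ edges and $\rho(H)\le9\rho(G)$.
\end{fact}

\begin{proof}
Let $\bw$ attain \eqref{eq:rho}. Taking $\bphi=\be_{i}$ in
\eqref{eq:dirichlet} shows that every weighted degree is at least $1$, which
gives the first claim. By \cite[Theorem~1.1]{BSS12} with $d=4$, there is an
allocation $\bw'$ with at most $4(n-1)$ nonzero entries and
$\bL_{\bw}\preccurlyeq\bL_{\bw'}\preccurlyeq9\bL_{\bw}$. It is feasible in
\eqref{eq:rho}, and taking traces gives $\|\bw'\|_{1}\le9\|\bw\|_{1}$.
\end{proof}

\subsection{Probes and experiments}

As observed in \cite{Che23}, the small biases of local estimates can add up
along a graph. Sequential sampling removes them exactly, by a classical
estimator of the logarithm of a probability \cite{DeG59}. To \emph{probe} an
edge $(i,j)$, compare its endpoints until $i$ wins, and let $N$ be the number
of losses of $i$. Then, in a new run, compare them until $j$ wins, and let $N'$
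be the number of losses of $j$. The probe returns $H_{N'}-H_{N}$, where
$H_{m}=\sum_{k=1}^{m}1/k$. The following lemma is proved in
Appendix~\ref{app:probe}.

\begin{lem}\label{lem:probe}
A probe of $e$ uses at most $4\ke$ comparisons in expectation. Its value $Y$
satisfies $\E\exp(u(Y-\langle\bb_{e},\bts\rangle))\le\exp(\nu u^{2}/2)$ for all
$u\in\R$, where $\nu\coloneqq C\log\ke\ge1$.
\end{lem}

We regard an infinite sequence of independent probes as drawn in advance on
each edge, and revealed when needed. To \emph{run the experiment} $\bw$ is to
reveal the first $\lceil w_{e}\rceil$ probes of every edge $e$, form their
average $\overline{Y}_{e}$, and compute
\[
\bth_{\bw}\coloneqq\bL_{\bw}^{\dagger}\sum_{e:w_{e}>0}w_{e}\overline{Y}_{e}\bb_{e}.
\]
The random vector $\bth_{\bw}$ is thus defined whether or not the experiment is
run. For $\bb$ in the range of $\bL_{\bw}$,
\[
\langle\bb,\bth_{\bw}-\bts\rangle=\sum_{e:w_{e}>0}w_{e}
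(\bb^{\top}\bL_{\bw}^{\dagger}\bb_{e})
\big(\overline{Y}_{e}-\langle\bb_{e},\bts\rangle\big).
\]
This sum is subgaussian with variance proxy at most
$\nu\sum_{e}w_{e}(\bb^{\top}\bL_{\bw}^{\dagger}\bb_{e})^{2}=\nu|\bb|_{\bw}^{2}$.
Therefore
\begin{equation}
|\bb|_{\bw}\le\tau\quad\Longrightarrow\quad
\Pr\big(|\langle\bb,\bth_{\bw}-\bts\rangle|>u\big)
\le2\exp\Big(-\frac{u^{2}}{2\nu\tau^{2}}\Big).\label{eq:tail}
\end{equation}
Different experiments share their probes, so running a collection of
experiments reveals at most $|E|+\sum_{\bw}\|\bw\|_{1}$ probes. We will never
need independence between experiments.

\subsection{Mixtures of items and networks}

Our recursion treats averages of items as new items. Let $\Pcal$ be the set of
probability vectors on $V$. A point $x\in\Pcal$ has score
$\langle x,\bts\rangle$, and item $i$ is the point $\be_{i}$. Distances in
$\Pcal$ are measured in the transport norm on zero-sum vectors,
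\[
\|\bb\|\coloneqq\min\Big\{\sum_{e}|f_{e}|:\ \sum_{e}f_{e}\bb_{e}=\bb\Big\}.
\]
We write $B(x,R)\coloneqq\{z\in\Pcal:\|z-x\|<R\}$.

\begin{defn}
A \emph{network} is a finite family of wires
$(x_{\alpha},y_{\alpha},c_{\alpha})$, with endpoints
$x_{\alpha},y_{\alpha}\in\Pcal$ and conductances $c_{\alpha}>0$. Its
\emph{cost} is $\sum_{\alpha}c_{\alpha}\|x_{\alpha}-y_{\alpha}\|^{2}$. It
\emph{serves} a finite set $X\subset\Pcal$ if all effective resistances between
points of $X$ are at most $1$, that is,
\begin{equation}
\big(g(x)-g(y)\big)^{2}\le\sum_{\alpha}c_{\alpha}
\big(g(x_{\alpha})-g(y_{\alpha})\big)^{2}
\quad\text{for all }x,y\in X\text{ and }g:\Pcal\to\R.\label{eq:serve}
\end{equation}
Let $\gamma(X)$ be the infimum of the costs of networks that serve $X$.
\end{defn}

The function $\gamma$ is monotone under inclusion, and
$\gamma(\{\be_{1},\dots,\be_{n}\})\le\rho(G)$. If each point $z_{a}$ is within
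distance $d_{a}$ of $X$, then
\begin{equation}
\gamma\big(X\cup\{z_{1},\dots,z_{m}\}\big)\le3\Big(\gamma(X)+\sum_{a}d_{a}^{2}\Big).
\label{eq:attach}
\end{equation}
Indeed, we can attach each $z_{a}$ to a nearest point of $X$ by a wire of
conductance $1$, and then triple all conductances. The next lemma turns
networks into experiments.

\begin{lem}\label{lem:experiment}
For every finite $X\subset\Pcal$ and $\tau>0$, there is an allocation $\bw$ with
$\|\bw\|_{1}\le2\gamma(X)/\tau^{2}$ and $|x-y|_{\bw}\le\tau$ for all
$x,y\in X$.
\end{lem}

\begin{proof}
If $X$ is a single point, take $\bw=\bm{0}$. Otherwise $\gamma(X)>0$, by
\eqref{eq:serve} with $g=\|\cdot-x\|$, and we fix a network of cost at most
$2\gamma(X)$ serving $X$. Let $d_{\alpha}=\|x_{\alpha}-y_{\alpha}\|$, let
$f^{\alpha}$ be a flow attaining this norm, and put
$w_{e}=\tau^{-2}\sum_{\alpha}c_{\alpha}d_{\alpha}|f_{e}^{\alpha}|$. Then
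$\tau^{2}\|\bw\|_{1}$ is the cost of the network. By \eqref{eq:serve} and the
Cauchy-Schwarz inequality,
\[
\langle\bphi,x-y\rangle^{2}
\le\sum_{\alpha}c_{\alpha}\Big(\sum_{e}f_{e}^{\alpha}\langle\bphi,\bb_{e}\rangle\Big)^{2}
\le\sum_{\alpha}c_{\alpha}d_{\alpha}\sum_{e}|f_{e}^{\alpha}|\langle\bphi,\bb_{e}\rangle^{2}
=\tau^{2}\bphi^{\top}\bL_{\bw}\bphi.
\]
The claim follows from \eqref{eq:dirichlet}.
\end{proof}

\section{The sample complexity of selection}

We state our results for general graphs in Section~\ref{subsec:general} and for
grids in Section~\ref{subsec:grids}. The lower bounds and the computations for
grids follow in Sections~\ref{subsec:lower} and \ref{subsec:proofgrids}.

\subsection{Selection in general graphs\label{subsec:general}}

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:intro}, let $0<\eps\le1/3$,
$0<\delta\le1/8$ and $1\le K\le n$.
\begin{enumerate}
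\item[(a)] For every $\bts$ satisfying \eqref{eq:range},
Algorithm~\ref{alg:main} returns an $\eps$-correct list of length $K$ with
probability at least $1-\delta$. Its expected number of comparisons is
\[
O\Big(\ke\log\ke\cdot\frac{\rho(G)}{\eps^{2}}\log\frac{K}{\delta}\Big).
\]
\item[(b)] Suppose that an algorithm returns an $\eps$-best item with
probability at least $1-\delta$ for every $\bts$ satisfying \eqref{eq:range}.
Then its expected number of comparisons at $\bts=\bm{0}$ is at least
\[
\frac{4}{9}\cdot\frac{\rho(G)}{\eps^{2}}\log\frac{1}{4\delta}.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof outline]
One experiment of the stated size estimates any fixed item well, including the
best one. However, a small fraction of the items may be badly overestimated. We
prepare in advance a family of local \emph{repair} experiments, with two
properties. (1)~A subfamily of small expected cost removes all large
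overestimates. (2)~Each item depends on only a few repairs at each level. The
cheap subfamily depends on the noise and is not known to the algorithm. We
therefore let the current leaders pay, in each round, toward the repairs on
which they depend. An overestimated item can then lead in only a small fraction
of the rounds. Section~\ref{sec:algorithm} gives the full proof of (a), and
Section~\ref{subsec:lower} proves (b) by a change of measure.
\end{proof}

We note three features of the theorem.
\begin{itemize}
\item It requires no assumption on degrees, expansion or volume growth. As in
\cite{Che23}, only the score gaps across edges need to be bounded.
\item The scores may have any number of near-ties at the top. If the best item
leads by more than $\eps$, then it is identified exactly.
\item The upper bound uses the BTL model only through Lemma~\ref{lem:probe}. It
applies to any model with unbiased subgaussian observations of differences
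across edges.
\end{itemize}

\subsection{Selection in graphs with locality\label{subsec:grids}}

\begin{cor}\label{cor:grids}
Let $G$ be $\gridone(n,r,p)$ or $\gridtwo(n,r,p)$, and let $d\in\{1,2\}$ be its
dimension. Suppose that $p=1$, or that $r^{d}p\ge C\log n$ for a large enough
$C$. With probability at least $1-n^{-10}$ over the graph, $G$ is connected and
\[
\rho(G)\asymp
\begin{cases}
n\big(1+n/r^{2}\big), & d=1,\\
n\big(1+(\log n)/r^{2}\big), & d=2.
\end{cases}
\]
For $\ke\lesssim1$ and $\eps,\delta$ as in Theorem~\ref{thm:main}, the sample
complexity of finding an $\eps$-best item is of the order of this quantity
times $\eps^{-2}\log(1/\delta)$.
\end{cor}

In two dimensions, this rate cannot be reached without adaptivity.

\begin{prop}\label{prop:passive}
Let $G$ be a connected spanning subgraph of $\gridtwo(n,r,1)$, where $n$ exceeds
a universal constant, and let $0<\eps\le1/3$. Suppose that an algorithm fixes
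in advance the number $w_{e}$ of comparisons on each edge, and finds an
$\eps$-best item with probability at least $1/2$ for every $\bts$ satisfying
\eqref{eq:range}. Then
\[
\|\bw\|_{1}\gtrsim\frac{n\log n}{\eps^{2}}\Big(1+\frac{\log n}{r^{2}}\Big).
\]
\end{prop}

\subsection{Proof of Theorem \ref{thm:main}(b)\label{subsec:lower}}

Let $\mathsf{kl}(\cdot,\cdot)$ be the Kullback-Leibler divergence between
Bernoulli distributions. Since $\sigma'\le1/4$,
\begin{equation}
\mathsf{kl}\big(\sigma(x),\sigma(y)\big)\le(x-y)^{2}/8.\label{eq:kl}
\end{equation}
Let $w_{e}$ be the expected number of comparisons on $e$ at $\bts=\bm{0}$. We
may assume that $W=\|\bw\|_{1}$ is finite. By \eqref{eq:rho} and scaling, some
pair $i,j$ satisfies $1/\Omega_{i,j}(\bw)\le W/\rho(G)$. Hence there is a
voltage $\bphi\in[0,1]^{n}$ with $\phi_{i}=1$, $\phi_{j}=0$ and
$\bphi^{\top}\bL_{\bw}\bphi\le W/\rho(G)$. If the resistance is infinite, we
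take the indicator of the component of $i$ in the support of $\bw$.

Replacing $\bphi$ by $\bm{1}-\bphi$ if necessary, we may assume that the event
$\{\phi_{v_{1}}\le1/2\}$ has probability at least $1/2$ at $\bts=\bm{0}$. The
scores $3\eps\bphi$ satisfy \eqref{eq:range}. Under them the same event is an
error, so it has probability at most $\delta$. The change-of-measure inequality
\cite[Lemma~1]{KCG16} states that the expected sum of the divergences of the
samples is at least the divergence between the two probabilities of any event
determined at termination. Thus
\[
\frac{9\eps^{2}}{8}\cdot\frac{W}{\rho(G)}
\ge\sum_{e}w_{e}\,\mathsf{kl}\Big(\frac{1}{2},\sigma\big(3\eps\langle\bphi,\bb_{e}\rangle\big)\Big)
\ge\mathsf{kl}\Big(\frac{1}{2},\delta\Big)\ge\frac{1}{2}\log\frac{1}{4\delta}.
\]
Rearranging gives the claim.

\subsection{Proofs of Corollary \ref{cor:grids} and Proposition \ref{prop:passive}\label{subsec:proofgrids}}

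\paragraph{Upper bounds on $\rho$.}
Uniform weights give $\rho(G)\le|E|\max_{i,j}\Omega_{i,j}(\bm{1})$. For $p=1$ we
have $|E|\asymp nr^{d}$. In this case \cite[Lemma~2]{Che23} shows that
$\Omega_{i,j}(\bm{1})\lesssim r^{-d}$ on edges, and that for all pairs
\[
\Omega_{i,j}(\bm{1})\lesssim\frac{1}{r}\Big(1+\frac{n}{r^{2}}\Big)\quad(d=1),
\qquad
\Omega_{i,j}(\bm{1})\lesssim\frac{1}{r^{2}}\Big(1+\frac{\log n}{r^{2}}\Big)\quad(d=2).
\]
This settles $p=1$. For $p<1$, let $\omega\lesssim r^{-d}$ be the largest
resistance across an edge of the full grid. By the matrix Chernoff bound
\cite[Theorem~1.1]{Tro12}, the Laplacian of $G$ dominates $p/2$ times that of
the full grid, except with probability $n\exp(-p/(8\omega))$. Also,
$|E|\lesssim nr^{d}p$ except with probability $\exp(-\Omega(nr^{d}p))$. The two
factors of $p$ cancel in the product $|E|\max_{i,j}\Omega_{i,j}(\bm{1})$.

\paragraph{Lower bounds on $\rho$.}
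We already know that $\rho(G)\ge n/2$. Let $\bw$ be feasible in \eqref{eq:rho}.
For $d=1$, the choice $\phi_{i}=i$ in \eqref{eq:dirichlet} gives
$(n-1)^{2}\le r^{2}\|\bw\|_{1}$, as required.

For $d=2$, we may assume that $n$ is large and $r\le n^{1/8}$, since otherwise
$(\log n)/r^{2}\lesssim1$. Put $R=n^{1/4}$ and $h=\log(R/r)\asymp\log n$. For
each node $x$, define
\[
\phi^{x}_{y}\coloneqq\max\Big\{0,\ \log\frac{R}{\max\{r,\|y-x\|_{1}\}}\Big\},
\qquad y\in V.
\]
Fix an edge $e$, and let $j$ be the $\ell_{1}$ distance from $x$ to the nearer
endpoint of $e$. Then $|\langle\bphi^{x},\bb_{e}\rangle|$ is at most
$r/\max\{r,j\}$, and it vanishes if $j\ge R$. There are $O(j+1)$ nodes $x$ for
each value of $j$, so
\begin{equation}
\sum_{x\in V}\langle\bphi^{x},\bb_{e}\rangle^{2}\lesssim r^{2}h.\label{eq:cones}
\end{equation}
Each $\bphi^{x}$ takes both values $h$ and $0$. Summing \eqref{eq:dirichlet}
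over $x$ gives $nh^{2}\lesssim r^{2}h\|\bw\|_{1}$, that is,
$\|\bw\|_{1}\gtrsim n(\log n)/r^{2}$. Together with Theorem~\ref{thm:main}, this
proves Corollary~\ref{cor:grids}.

\paragraph{Non-adaptive designs.}
Suppose that $N$ score vectors satisfying \eqref{eq:range} have disjoint sets of
$\eps$-best items. Let $D$ be the average divergence of their data distributions
from the data distribution at $\bts=\bm{0}$. By Fano's inequality, success with
probability $1/2$ under each of them requires $D\ge\frac{1}{2}\log N-\log2$.

For the $n$ vectors $3\eps\be_{x}$, inequality \eqref{eq:kl} gives
$D\lesssim\eps^{2}\|\bw\|_{1}/n$. Hence $\|\bw\|_{1}\gtrsim n\eps^{-2}\log n$,
which suffices if $r>n^{1/8}$. For $r\le n^{1/8}$, consider the vectors
$3\eps\bphi^{x}/h$. By \eqref{eq:kl}, \eqref{eq:cones} and Markov's inequality,
at least half of them have divergence $O(\eps^{2}r^{2}\|\bw\|_{1}/(nh))$. Among
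their centers, we greedily select $N\gtrsim n/R^{2}=\sqrt{n}$ at pairwise
distances greater than $2R$. All $\eps$-best items for $3\eps\bphi^{x}/h$ lie
within distance $R$ of $x$, so these sets are disjoint. Fano's inequality now
gives $\|\bw\|_{1}\gtrsim nh(\log n)/(r^{2}\eps^{2})$, which completes the proof
of Proposition~\ref{prop:passive}.

\section{A divide-and-conquer algorithm\label{sec:algorithm}}

In this section we prove Theorem~\ref{thm:main}(a). By Fact~\ref{fact:sparse},
we may replace $G$ by a subgraph and assume that $|E|\le4n$. All objects below
refer to this subgraph.

\subsection{Halving the variance}

\paragraph{Idea.}
Suppose that an experiment compares every point of a set $X$ with a base point
$o$, with variance at most $\tau^{2}$. We divide $X$ into clusters. Each cluster
has an inner anchor $q_{a}$, relative to which its points have half the
variance. It also has an outer anchor $p_{a}$, which has half the variance
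relative to $o$. Usually the estimate of $q_{a}$ is good, and we can use it. If
it is not, we measure the cluster again, this time against $p_{a}$. For this to
be affordable, the separate costs of the clusters must add up to
$O(\gamma(X))$. The next lemma provides such clusters at any prescribed local
scale. Its proof is in Section~\ref{subsec:partition}.

\begin{lem}\label{lem:partition}
Let $X\subset\Pcal$ be finite, and let $s:X\to[0,\infty)$ be $1$-Lipschitz for
the transport norm, with $s(o)=0$ for some $o\in X$. Then
$\{x\in X:s(x)>0\}$ has a partition into sets $X_{1},\dots,X_{m}$, with points
$u_{a}\in X_{a}$, such that
\[
X_{a}\subseteq B\big(u_{a},s(u_{a})\big)\quad\text{for all }a,
\qquad\text{and}\qquad
\sum_{a=1}^{m}\big(\gamma(X_{a})+s(u_{a})^{2}\big)\lesssim\gamma(X).
\]
\end{lem}

\begin{prop}\label{prop:split}
Let $X\subset\Pcal$ be finite, let $o\in X$, and let $\bw$ satisfy
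$|x-o|_{\bw}\le\tau$ for all $x\in X$. There are a partition
$X=X_{0}\cup X_{1}\cup\dots\cup X_{m}$ with $o\in X_{0}$, and points
$p_{a},q_{a}\in\Pcal$ for $1\le a\le m$, such that:
\begin{enumerate}
\item[(i)] $|x-o|_{\bw}^{2}\le\tau^{2}/2$ for all
$x\in X_{0}\cup\{p_{1},\dots,p_{m}\}$;
\item[(ii)] $|q_{a}-o|_{\bw}\le\tau$, and $|x-q_{a}|_{\bw}^{2}\le\tau^{2}/2$
for all $x\in X_{a}$;
\item[(iii)] $\gamma(X_{0}\cup\{p_{1},\dots,p_{m}\})
+\sum_{a=1}^{m}\gamma(X_{a}\cup\{p_{a},q_{a}\})\le C_{1}\gamma(X)$.
\end{enumerate}
\end{prop}

\begin{proof}
Call $S\subseteq X$ \emph{grounded} if some $z\in\conv(S)$ satisfies
$|z-o|_{\bw}^{2}\le\tau^{2}/2$. Let $s(x)$ be the least $R\ge0$ for which
$\{y\in X:\|y-x\|\le R\}$ is grounded. The set $\{o\}$ is grounded, and so is
every superset of a grounded set. Hence $s$ is finite, $1$-Lipschitz and zero at
$o$. Put $X_{0}=\{x:s(x)=0\}$, and take $X_{a}$ and $u_{a}$ from
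Lemma~\ref{lem:partition}.

Each point of $X_{0}$ is a grounded singleton. By the definition of $s(u_{a})$
and the convexity of balls, there is a point $p_{a}$ with
$\|p_{a}-u_{a}\|\le s(u_{a})$ and $|p_{a}-o|_{\bw}^{2}\le\tau^{2}/2$. This
proves (i).

Let $q_{a}$ be the point of $\conv(X_{a})$ nearest to $o$ in the Euclidean norm
$|\cdot|_{\bw}$. Clearly $|q_{a}-o|_{\bw}\le\tau$. All points of the finite set
$X_{a}$ are strictly closer to $u_{a}$ than $s(u_{a})$, so $X_{a}$ is not
grounded, and $|q_{a}-o|_{\bw}^{2}>\tau^{2}/2$. The Pythagorean inequality for
projections onto convex sets gives, for $x\in X_{a}$,
\[
|x-q_{a}|_{\bw}^{2}\le|x-o|_{\bw}^{2}-|q_{a}-o|_{\bw}^{2}\le\tau^{2}/2.
\]
This proves (ii). Finally, both anchors are within distance $s(u_{a})$ of
$u_{a}\in X_{a}$. By monotonicity and \eqref{eq:attach}, the left side of (iii)
is at most $3\gamma(X)+3\sum_{a}\gamma(X_{a})+9\sum_{a}s(u_{a})^{2}$, which is
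$O(\gamma(X))$ by Lemma~\ref{lem:partition}.
\end{proof}

\subsection{The algorithm}

For a large enough constant $C_{0}$, set
\[
t_{k}\coloneqq\Big(\frac{3}{2}\Big)^{k}C_{0}\log\frac{K}{\delta},
\qquad A\coloneqq\frac{\nu\rho(G)}{\eps^{2}}.
\]
Let $k_{\max}$ be the least $k\ge0$ with $2\cdot3^{k}ne^{-t_{k}}\le\delta/4$.

\paragraph{Ingredient 1: a tree of tasks.}
A \emph{task} of depth $k$ is a tuple $T=(X,o,\bw,\eta)$. It consists of a
finite set $X\subset\Pcal$, a base point $o\in X$, an experiment $\bw$ and a
tolerance $\eta>0$, such that
\begin{equation}
|x-o|_{\bw}^{2}\le\frac{\eta^{2}}{200\nu t_{k}}\quad\text{for all }x\in X.
\label{eq:task}
\end{equation}
Given $X,o,\eta$ and $k$, Lemma~\ref{lem:experiment} provides an allocation that
satisfies \eqref{eq:task} and
\begin{equation}
\|\bw\|_{1}\le400\nu t_{k}\gamma(X)/\eta^{2}.\label{eq:newcost}
\end{equation}
The root has depth $0$ and equals
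$(\{\be_{1},\dots,\be_{n}\},\be_{1},\bw_{\mathsf{root}},\eps/2)$, with
$\bw_{\mathsf{root}}$ chosen in this way.

To each task $T$ of depth $k<k_{\max}$ we apply Proposition~\ref{prop:split},
with $\tau^{2}$ equal to the right side of \eqref{eq:task}. Its children, of
depth $k+1$, are
\begin{align*}
\Tc & =\big(X_{0}\cup\{p_{1},\dots,p_{m}\},\ o,\ \bw,\ 0.9\eta\big),\\
\Tf & =\big(X_{a}\cup\{q_{a}\},\ q_{a},\ \bw,\ 0.9\eta\big), && 1\le a\le m,\\
\Trep & =\big(X_{a}\cup\{p_{a}\},\ p_{a},\ \bw_{a},\ 0.1\eta\big), && 1\le a\le m.
\end{align*}
The coarse and fine children keep the experiment of their parent. They satisfy
\eqref{eq:task} by (i) and (ii), because $1/2\le0.9^{2}/1.5$. Each repair child
has a new experiment $\bw_{a}$, which satisfies \eqref{eq:task} and
\eqref{eq:newcost} for its own parameters. The \emph{price} of a repair task is
$\pi(\Trep)\coloneqq1+\|\bw_{a}\|_{1}$. The whole tree is built before any data
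are seen.

\paragraph{Ingredient 2: an index.}
For a task $T=(X,o,\bw,\eta)$ and $x\in X$, we define an estimate $U_{T}(x)$ of
$\langle x-o,\bts\rangle$. If the experiment of $T$ has not been run, then
$U_{T}(x)=+\infty$. Otherwise,
\begin{equation}
U_{T}(x)\coloneqq
\begin{cases}
\langle x-o,\bth_{\bw}\rangle & \text{if }T\text{ is a leaf},\\
U_{\Tc}(x) & \text{if }x\in X_{0},\\
\min\big\{\langle q_{a}-o,\bth_{\bw}\rangle+U_{\Tf}(x),\
U_{\Tc}(p_{a})+U_{\Trep}(x)\big\} & \text{if }x\in X_{a},\ a\ge1.
\end{cases}\label{eq:index}
\end{equation}
The \emph{index} of item $i$ is $U(i)\coloneqq U_{\mathsf{root}}(\be_{i})$. The
\emph{calls} of $i$ are all pairs $(T,x)$ that appear when \eqref{eq:index} is
expanded from $U(i)$ down to the leaves, regardless of which experiments have
been run. We then say that $i$ calls $T$. The calls do not depend on the data,
and each item has at most $3^{k}$ calls of depth $k$.

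Algorithm~\ref{alg:main} combines these ingredients. Following the largest
optimistic index and reporting a random round are standard devices for bandits
\cite{AB09,BMS11}. The payments follow the familiar rent-or-buy principle of
online algorithms.

\begin{algorithm}[tbp]
\DontPrintSemicolon
\caption{Selection by local repairs}\label{alg:main}
{\bf Input:} graph $G$, parameters $\ke,\eps,\delta,K$.\\
Sparsify $G$ by Fact~\ref{fact:sparse}, build the tree of tasks, and run the
experiment $\bw_{\mathsf{root}}$.\\
\For{each of $M=\lceil A/K\rceil$ rounds}{
List the $K$ items of largest index in decreasing order, breaking ties by label.\\
Each listed item pays $6^{-k}$ to every repair task of depth $k$ that it calls,
for all $k\ge1$.\\
Run the experiment of each repair task whose total receipts have just reached
its price.\\
}
{\bf Output:} the list of a uniformly random round.
\end{algorithm}

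\subsection{Proof of Theorem \ref{thm:main}(a)}

\paragraph{Step 1: costs.}
In one round, a listed item pays at most $\sum_{k\ge1}3^{k}6^{-k}=1$. The repair
experiments that are run therefore have total size at most $MK\le A+K$. By
\eqref{eq:newcost}, $\|\bw_{\mathsf{root}}\|_{1}\le1600t_{0}A$. Since
$K\le n\le2A$, the number of revealed probes is always at most
\[
4n+1600t_{0}A+A+K\lesssim t_{0}A.
\]
Given the past, each new probe uses at most $4\ke$ comparisons in expectation.
This proves the stated bound on comparisons.

We also need the prices of the repairs that might be run. For $k\ge1$, let
$\mathcal{R}_{k}$ be the set of repair tasks of depth $k$ that some item calls,
so that $|\mathcal{R}_{k}|\le3^{k}n$. By Proposition~\ref{prop:split}(iii), the
sum of $\gamma(X)$ over all tasks of depth $k$ is at most $(2C_{1})^{k}\rho(G)$.
Their tolerances are at least $10^{-k}\eps/2$. Hence \eqref{eq:newcost} gives
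\begin{equation}
\sum_{T\in\mathcal{R}_{k}}\pi(T)\le3^{k}n+1600(200C_{1})^{k}t_{k}A
\le C_{2}^{k}t_{k}A,\label{eq:prices}
\end{equation}
where $C_{2}$ does not depend on $C_{0}\ge1$.

\paragraph{Step 2: accuracy of the index.}
Consider a call $(T,x)$ with $T=(X,o,\bw,\eta)$. We say that it \emph{fails} in
either of two cases:
\begin{itemize}
\item $T$ is a leaf and $|\langle x-o,\bth_{\bw}-\bts\rangle|>\eta/10$;
\item $T$ is not a leaf, $x\in X_{a}$ with $a\ge1$, and
$|\langle q_{a}-o,\bth_{\bw}-\bts\rangle|>\eta/10$.
\end{itemize}
The last inequality depends only on $T$ and $a$. When it holds, we say that
$\Trep$ is \emph{needed}. These events are functions of the probes drawn in
advance, and do not depend on the decisions of the algorithm. By
\eqref{eq:tail}, \eqref{eq:task} and Proposition~\ref{prop:split}(ii), each of
them has probability at most $2e^{-t_{k}}$ when $T$ has depth $k$.

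\begin{lem}\label{lem:index}
The following statements hold for every item $i$ in every round.
\begin{enumerate}
\item If no call of $i$ fails, then $U(i)\ge\ts_{i}-\ts_{1}-\eps/2$.
\item If no leaf call of $i$ fails, and all needed repair tasks called by $i$
have had their experiments run, then $U(i)\le\ts_{i}-\ts_{1}+\eps/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For the first part, we show by induction from the leaves that
$U_{T}(x)\ge\langle x-o,\bts\rangle-\eta$ for every call $(T,x)$ of $i$. This is
immediate if the value is infinite, if $T$ is a leaf, or if $x\in X_{0}$. For
$x\in X_{a}$, the two branches of \eqref{eq:index} correspond to the
decompositions
\[
x-o=(q_{a}-o)+(x-q_{a})=(p_{a}-o)+(x-p_{a}).
\]
They underestimate by at most $0.1\eta+0.9\eta$ and $0.9\eta+0.1\eta$,
respectively.

For the second part, we show in the same way that
$U_{T}(x)\le\langle x-o,\bts\rangle+\eta$ for every call of $i$ whose experiment
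has been run. For such a call, the experiment of the coarse and fine children
has also been run. Again only $x\in X_{a}$ requires an argument. If $\Trep$ is
not needed, then the first branch overestimates by at most $0.1\eta+0.9\eta$. If
it is needed, then its experiment has been run, and the second branch
overestimates by at most $0.9\eta+0.1\eta$.
\end{proof}

\paragraph{Step 3: few rounds are bad.}
Call a round \emph{bad} if, when the list is formed, a listed item calls a
needed repair task whose experiment has not been run. Charge the round to one
such task $T$, of depth $k$ say. This task receives at least $6^{-k}$ in that
round. It is therefore charged at most
$\lceil6^{k}\pi(T)\rceil\le2\cdot6^{k}\pi(T)$ times in total. It is needed with
probability at most $2e^{-t_{k-1}}$, so \eqref{eq:prices} yields
\[
\E[\text{number of bad rounds}]
\le4A\sum_{k\ge1}(6C_{2})^{k}t_{k}e^{-t_{k-1}}
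\le6A\sum_{k\ge1}\big(6C_{2}e^{-t_{0}/4}\big)^{k}
\le\frac{\delta A}{4K}.
\]
The second inequality uses $t_{k}=1.5t_{k-1}$, $te^{-t}\le e^{-t/2}$ and
$t_{k-1}\ge kt_{0}/2$. The third holds for large $C_{0}$, because
$e^{-t_{0}}=(\delta/K)^{C_{0}}$ and $\delta/K\le1/8$. There are at least $A/K$
rounds, so the reported round is bad with probability at most $\delta/4$.

\paragraph{Step 4: correctness.}
Fix an ordering $i_{1},\dots,i_{n}$ of the items by non-increasing true score.
Since $t_{k}\ge(1+k/2)t_{0}$, the probability that some call of
$i_{1},\dots,i_{K}$ fails is at most
\[
2K\sum_{k\ge0}3^{k}e^{-t_{k}}
\le2Ke^{-t_{0}}\sum_{k\ge0}\big(3e^{-t_{0}/2}\big)^{k}\le\delta/4
\]
for large $C_{0}$. By the choice of $k_{\max}$, the probability that some leaf
call of any item fails is also at most $\delta/4$. Thus, with probability at
least $1-\delta$, neither event occurs and the reported round is not bad.

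Let $v_{1},\dots,v_{K}$ be the list of that round, and fix $\ell\le K$. Let $i$
be the first item of the true ordering outside $\{v_{1},\dots,v_{\ell-1}\}$. It
has the largest score outside this set, and it is one of $i_{1},\dots,i_{K}$.
Lemma~\ref{lem:index} gives
\[
\ts_{v_{\ell}}-\ts_{1}+\eps/2\ge U(v_{\ell})\ge U(i)\ge\ts_{i}-\ts_{1}-\eps/2.
\]
Hence the list is $\eps$-correct. It remains only to prove
Lemma~\ref{lem:partition}.

\subsection{Proof of Lemma \ref{lem:partition}\label{subsec:partition}}

We spread the cost of a network over space, and choose a radius for each point.
At this radius the resulting measure is doubling, which lets us cut out a local
network. Beyond it the measure grows quickly, which pays for wires between the
local networks. Selecting doubling scales is a standard idea in the analysis of
non-doubling measures \cite{Tol14}. The greedy rule in Step~4 is borrowed from
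facility location \cite{MP03}.

\paragraph{Step 1: the cost as a measure.}
Fix any network serving $X$, let $\Lambda$ be its cost, and discard its wires of
length zero. It suffices to prove the lemma with $\Lambda$ in place of
$\gamma(X)$. Write $d_{\alpha}=\|x_{\alpha}-y_{\alpha}\|$. Let $\mu$ be the
measure that spreads mass $c_{\alpha}d_{\alpha}^{2}$ uniformly on each segment
$[x_{\alpha},y_{\alpha}]$. Its total mass is $\Lambda$.

A ball $B$ meets each segment in an interval of some length
$\ell_{\alpha}\le d_{\alpha}$, and
$\mu(B)=\sum_{\alpha}c_{\alpha}d_{\alpha}\ell_{\alpha}$. So if a map $\Phi$ from
$\Pcal$ to a normed space is $L$-Lipschitz and constant outside $B$, then
\begin{equation}
\sum_{\alpha}c_{\alpha}\|\Phi(x_{\alpha})-\Phi(y_{\alpha})\|^{2}
\le L^{2}\sum_{\alpha}c_{\alpha}\ell_{\alpha}^{2}\le L^{2}\mu(B).\label{eq:lip}
\end{equation}
This has two consequences for $x\in X$ and $0<R\le s(x)$:
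\begin{equation}
\mu\big(B(x,R)\big)\ge R^{2},\qquad
X\cap B(x,R/2)\text{ is served at cost at most }9\mu\big(B(x,R)\big).
\label{eq:local}
\end{equation}
For the first, note that $R\le s(x)\le\|x-o\|$. Apply \eqref{eq:serve} to the
pair $x,o$ and the function $\min\{\|\cdot-x\|,R\}$, and then use
\eqref{eq:lip}.

For the second, define
\[
\chi(z)=\min\big\{1,\max\{0,\,2-2\|z-x\|/R\}\big\},\qquad
\Phi(z)=x+\chi(z)(z-x).
\]
The map $\Phi$ sends $\Pcal$ into itself, is the identity on $B(x,R/2)$, and
equals $x$ outside $B(x,R)$. It is $3$-Lipschitz. To see this, we may assume
that $z'\in B(x,R)$, and write
\[
\Phi(z)-\Phi(z')=\chi(z)(z-z')+\big(\chi(z)-\chi(z')\big)(z'-x).
\]
Now move the endpoints of every wire by $\Phi$. Applying \eqref{eq:serve} to
$g\circ\Phi$ shows that the new network serves $X\cap B(x,R/2)$, and
\eqref{eq:lip} bounds its cost.

\paragraph{Step 2: a radius for each point.}
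For $x\in X$ with $s(x)>0$, let $R_{x}$ minimize $\mu(B(x,R))/R^{6}$ over
$R\in\{s(x),s(x)/2,s(x)/4,\dots\}$. The minimum exists because the ratio is at
least $R^{-4}$. Put $\mu_{x}=\mu(B(x,R_{x}))$. Then $\mu_{x}\ge R_{x}^{2}$, and
\begin{equation}
\mu\big(B(x,2^{h}R_{x})\big)\ge64^{h}\mu_{x}
\quad\text{for every }h\in\mathbb{Z}\text{ with }2^{h}R_{x}\le s(x).
\label{eq:growth}
\end{equation}

\paragraph{Step 3: local groups.}
Among the unassigned points with $s>0$, pick a point $y$ with the largest
$R_{y}$. Its \emph{group} consists of all such unassigned points in
$B(y,R_{y}/2)$. Repeat until none remain, and let $Y_{0}$ be the set of picked
points.

If $y$ is picked before $y'$, then $\|y-y'\|\ge R_{y}/2\ge R_{y}/4+R_{y'}/4$.
The balls $B(y,R_{y}/4)$ are therefore disjoint, and \eqref{eq:growth} with
$h=-2$ gives
\begin{equation}
\sum_{y\in Y_{0}}R_{y}^{2}\le\sum_{y\in Y_{0}}\mu_{y}\le64^{2}\Lambda.
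\label{eq:groups}
\end{equation}
By \eqref{eq:local}, the groups are served by networks of total cost
$O(\Lambda)$.

\paragraph{Step 4: merging the groups.}
We construct sets $Y_{0}\supseteq Y_{1}\supseteq\cdots$. At stage $h\ge0$, a
point $y\in Y_{h}$ becomes \emph{terminal} if $4^{h}R_{y}\ge s(y)/64$. Scan the
other points of $Y_{h}$ in non-decreasing order of $R_{y}$. Keep $y$ if
$B(y,2^{h+1}R_{y})$ is disjoint from $B(y',2^{h+1}R_{y'})$ for every $y'$
already kept at this stage. Let $Y_{h+1}$ be the set of kept points.

Every non-terminal $y\in Y_{h}$ has a \emph{successor} $y'\in Y_{h+1}$. It is
$y$ itself if $y$ is kept, and otherwise a point that caused $y$ to be rejected.
In both cases $R_{y'}\le R_{y}$, and
\begin{equation}
\|y-y'\|<2^{h+2}R_{y}<2^{-h}s(y)/16.\label{eq:hop}
\end{equation}
The kept balls are disjoint, and their radii are in the range of
\eqref{eq:growth}. Thus $\sum_{y\in Y_{h+1}}64^{h+1}R_{y}^{2}\le\Lambda$.
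Together with \eqref{eq:groups}, this gives
\begin{equation}
\sum_{y\in Y_{h}}R_{y}^{2}\le64^{2-h}\Lambda\quad\text{for all }h\ge0.
\label{eq:decay}
\end{equation}

The process stops after finitely many stages. Following successors from any
point of $Y_{0}$ leads to a terminal point. Let $u_{1},\dots,u_{m}$ be the
terminal points, and let $X_{a}$ be the union of the groups that lead to
$u_{a}$. These sets partition $\{s>0\}$. We have $u_{a}\in X_{a}$, since $u_{a}$
was its own successor until it became terminal.

\paragraph{Step 5: the radii and costs of the clusters.}
Let $x\in X_{a}$ be in the group of $y_{0}$, and let $y_{0},y_{1},\dots,u_{a}$
be the chain of successors. Let $S$ be the largest value of $s$ on this chain.
By \eqref{eq:hop}, the chain has total length at most $S/8$. Since $s$ is
$1$-Lipschitz, $S\le s(u_{a})+S/8$. Therefore
\[
\|x-u_{a}\|<\frac{R_{y_{0}}}{2}+\frac{S}{8}\le\frac{5S}{8}\le\frac{5}{7}s(u_{a}),
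\]
which proves the required inclusion.

A point $u$ that becomes terminal at stage $h$ satisfies
$s(u)^{2}\le64^{2}\cdot16^{h}R_{u}^{2}$. By \eqref{eq:decay},
\[
\sum_{a}s(u_{a})^{2}\lesssim\sum_{h\ge0}16^{h}64^{-h}\Lambda\lesssim\Lambda.
\]

Finally, we build a network for each $X_{a}$. Take the networks of its groups.
For every non-terminal point $y\in Y_{h}$ that leads to $u_{a}$, add a wire of
conductance $2^{h}$ from $y$ to its successor at stage $h$. The resistance from
any $x\in X_{a}$ to $u_{a}$ is then at most $1+\sum_{h\ge0}2^{-h}=3$. After all
conductances are multiplied by $6$, the network serves $X_{a}$. Each group and
each added wire belongs to one cluster only. By \eqref{eq:local},
\eqref{eq:groups}, \eqref{eq:hop} and \eqref{eq:decay},
\[
\sum_{a}\gamma(X_{a})
\le6\Big(9\sum_{y\in Y_{0}}\mu_{y}+\sum_{h\ge0}2^{h}4^{h+2}\sum_{y\in Y_{h}}R_{y}^{2}\Big)
\lesssim\Lambda.
\]
This proves Lemma~\ref{lem:partition}, and with it Theorem~\ref{thm:main}.

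\section{Discussion}

We have shown that the optimized commute time determines, up to constants, the
number of comparisons needed to find a near-best item on any graph. Several
questions remain. The factor $\log K$ for lists is necessary on the complete
graph \cite{RLS18}, but we have not determined the right dependence on $K$ for
each graph, nor the sharp dependence on $\ke$. Our algorithm uses many rounds,
and it would be interesting to know how many are necessary on the planar
lattice. Finally, our result concerns comparisons only. Its constants are large,
and we have not analyzed the time needed to build the tree of tasks, so a
practical rule with the same guarantee would be valuable.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma \ref{lem:probe}\label{app:probe}}

Let $q=\sigma(\ts_{i}-\ts_{j})$. The expected number of comparisons is
$1/q+1/(1-q)\le2(1+\ke)\le4\ke$. Since $\Pr(N\ge k)=(1-q)^{k}$,
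\[
\E H_{N}=\sum_{k\ge1}\frac{(1-q)^{k}}{k}=-\log q.
\]
Similarly, $\E H_{N'}=-\log(1-q)$. Hence the probe has mean
$\log(q/(1-q))=\ts_{i}-\ts_{j}$.

The centered variable $H_{N}+\log q$ differs from $Z=\log(q(N+1))$ by at most
$1$. For $u\ge0$,
\[
\Pr(Z>u)=(1-q)^{\lfloor e^{u}/q\rfloor}\le\exp(1-e^{u})\le e^{-u^{2}/2}.
\]
Each value of $N$ has probability at most $q$, so $\Pr(Z<-u)\le e^{-u}$. This
probability is zero once $u\ge\log(1/q)$, and
$\log(1/q)\le\log(1+\ke)\le2\log\ke$. It follows that
$\Pr(Z<-u)\le\exp(-u^{2}/(2\log\ke))$ for all $u\ge0$. Thus $H_{N}+\log q$ is a
centered subgaussian variable with variance proxy $O(\log\ke)$. The same holds
for the independent variable $H_{N'}+\log(1-q)$, and the lemma follows.

\end{document}
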